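# Stabilization and Asymptotically Optimal Control for Linear Continuous-time Mean-field Systems with Negative Input Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers linear mean-field Itô systems whose input delay is negative, so that the controller sees the one-dimensional driving Brownian motion a time $\varepsilon$ ahead. There are two main results. 1) Mean-square stabilizability is equivalent to two Hautus conditions that do not depend on $\varepsilon>0$. When the input itself multiplies the noise, inputs are taken to be absolutely continuous. In particular, an arbitrarily short preview can stabilize a mean that no adapted input can influence. 2) Suppose that these conditions hold, the weights are positive definite, and the input enters the diffusion at most through its expectation. Then two coupled Riccati equations give the optimal cost with a relative error that vanishes as $\varepsilon\to0$, even when the cost diverges. In dimension $n$ the cost is $O(\varepsilon^{1-2n})$, and this order is attained. For nonzero centered initial states it is asymptotic to a multiple of a rational power of $\varepsilon$.

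## 1. Introduction

We study stabilization and linear quadratic (LQ) control of mean-field systems with a negative input delay. A delay $h>0$ forces the input acting at time $t$ to be $\mathcal F_{t-h}$-measurable. Zhang–Xu [2] solved the resulting LQ problem for Itô systems, where a delay can destroy stabilizability. The case $h=-\varepsilon<0$ describes a sensor that measures the noise shortly before it reaches the plant. Which systems does such a sensor make stabilizable, and at what cost when $\varepsilon$ is small?

Preview of additive disturbances is classical; see Liu–Lessard–Seiler [3] and their references. It lowers the cost but does not affect stabilizability. Bank–Dolinsky–Rásonyi [4] solved an investment problem with a moving window of future Brownian information, and Hariyoshi–Ranade–Sahai [5] studied a discrete-time model with anticipated random actuation vectors. Øksendal–Sulem [6] and Ye–Shi [7] treated anticipating control problems by forward integrals. We know of no stabilizability criterion for Itô systems with a finite preview of multiplicative noise.

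For adapted inputs, mean-field LQ theory and its Riccati criteria for stabilization were developed by Yong [8], Huang–Li–Yong [9] and Qi–Zhang–Wu [10]. Sun–Yuan–Zuo [11] recently showed that, for random initial states, the mean system and the centered system must be stabilized separately. Sun [13] proved a Hautus criterion for the backward-structured systems of Peng [12], in which the input has full authority over the diffusion. It is extended to mean-field systems in [11] under a full row rank assumption. For general Itô systems the Hautus test characterizes detectability of the dual system and does not imply stabilizability; see Damm [14].

Our starting point is Ma–Qi–Li–Zhang [1], who derived coupled Riccati equations for mean-field systems with $h>0$. The case $h<0$ differs in three ways. First, the length of the preview is irrelevant to stabilizability, and a Hautus criterion holds with no rank assumption. Second, preview turns the noise coefficient into an additional input matrix for the mean. Third, the equations of [1], continued to $h<0$, do not give the optimal cost even to first order.

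The main difficulty is that the cost may diverge as $\varepsilon\to0$, at different rates in different directions. There is then no limit problem to perturb. We reduce the system exactly to an adapted one with an extra input, whose price is a random Gramian. We then show that the closed loop is always slow on the time scale $\varepsilon$, so that this Gramian can be replaced by its expectation. The two-parameter martingale representation used in the reduction is familiar from backward Volterra equations [16]. The extra drift is a form of the trace term of anticipating calculus [17], and the proof of slowness uses nilpotent approximation in the spirit of [18].

Section 2 gives the reduction. Section 3 states the stabilization criterion and the asymptotics of the cost. Section 4 contains examples, Section 5 concludes, and the proofs are in the Appendix.

**Notation.** A prime denotes the transpose, $M^\dagger$ is the Moore–Penrose inverse, and $|x|_M^2=x'Mx$. We write $\hat A=A+\bar A$, and likewise $\hat B,\hat C,\hat Q,\hat R$. The augmented filtration $\mathcal F_t$ is generated by a one-dimensional Brownian motion $w$ and an independent $\sigma$-field $\mathcal F_0$, which carries a symmetric random sign $\varsigma$. We put $t^-=\max(t-\varepsilon,0)$ and
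$$\mathcal L(X)=AX+XA'+CXC',\qquad \mathcal L^*(X)=A'X+XA+C'XC .$$
The letter $c$ denotes positive constants that depend only on the coefficients and weights.

## 2. Finite Horizon Problem

### 2.1. Problem Statement

Let $u(t)\in\mathbb R^m$ be the input acting at time $t$. Consider
$$dx=[Ax+\bar A\mu+Bu+\bar B\nu]dt+[Cx+\bar C\mu+Du+\bar D\nu]dw,\qquad x(0)=\xi, \tag{2.1}$$
where $x(t)\in\mathbb R^n$, $\mu=\mathbb Ex$ and $\nu=\mathbb Eu$. Initial states $\xi$ are bounded and $\mathcal F_0$-measurable. Let $\mathcal U_\varepsilon$ be the set of measurable, $(\mathcal F_{t+\varepsilon})$-adapted processes with $\mathbb E\int_0^T|u|^2dt<\infty$ for every $T$.

Let $d\Phi=A\Phi\,dt+C\Phi\,dw$ with $\Phi(0)=I$, and put $\Phi(t,s)=\Phi(t)\Phi(s)^{-1}$.

**Definition 2.1.** If $D=0$, every $u\in\mathcal U_\varepsilon$ is admissible, and the state is
$$x(t)=x^0(t)+\int_0^t\Phi(t,s)Bu(s)\,ds, \tag{2.2}$$
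where
$$dx^0=[Ax^0+\bar A\mu+\bar B\nu]dt+[Cx^0+\bar C\mu+\bar D\nu]dw,\qquad x^0(0)=\xi,\qquad \mu=\mathbb Ex.$$
If $D\ne0$, the admissible inputs are $u(t)=\int_0^tv\,ds$ with $v\in\mathcal U_\varepsilon$. The pair $(x,u)$ is then defined by (2.2) for the system with input $v$ whose coefficients $A,\bar A,C,\bar C,B$ are replaced by
$$\begin{bmatrix}A&B\\0&0\end{bmatrix},\quad\begin{bmatrix}\bar A&\bar B\\0&0\end{bmatrix},\quad\begin{bmatrix}C&D\\0&0\end{bmatrix},\quad\begin{bmatrix}\bar C&\bar D\\0&0\end{bmatrix},\quad\begin{bmatrix}0\\I\end{bmatrix}, \tag{2.3}$$
the other coefficients being zero.

**Remark 2.1.** Taking expectations gives a linear ODE for $\mathbb Ex^0$, so the state exists and is unique. Formula (2.2) is the pathwise input-to-state map of the plant, and it gives the Itô solution when $u$ is adapted. No anticipating integral has to be chosen.

**Problem 2.1.** Describe the trajectories of $\hat x(t)=\mathbb E[x(t)|\mathcal F_t]$ that admissible inputs produce on finite intervals, and the input energy they require.

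### 2.2. An Equivalent Adapted System

Let $\mathcal R$ be the smallest subspace that contains $\operatorname{im}B+\operatorname{im}D$ and is invariant under $A$ and $C$. In the rest of this section $D=0$. Fix $R>0$ and set
$$S=BR^{-1}B',\qquad G(t)=\int_{t^-}^t\Phi(t,s)S\Phi(t,s)'ds .$$
By martingale representation, each $u\in\mathcal U_\varepsilon$ has the form
$$u(s)=\hat u(s)+\int_s^{s+\varepsilon}\zeta(s,t)\,dw(t),\qquad \hat u(s)=\mathbb E[u(s)|\mathcal F_s], \tag{2.4}$$
with $\zeta$ jointly measurable and adapted in $t$. Define
$$\theta(t)=\int_{t^-}^t\Phi(t,s)B\zeta(s,t)\,ds\in\mathcal R,\qquad \mathcal E(t)=\int_{t^-}^t|\zeta(s,t)|_R^2\,ds .$$

**Theorem 2.1.** *Let $D=0$. Put $y=\hat x-\mu$, $\tilde u=\hat u-\nu$ and $\tilde\theta=\theta-\mathbb E\theta$. Then*
$$\begin{aligned}\dot\mu&=\hat A\mu+\hat B\nu+C\,\mathbb E\theta,\\ dy&=[Ay+B\tilde u+C\tilde\theta]dt+[Cy+\tilde\theta+\sigma]dw,\qquad \sigma=\hat C\mu+\bar D\nu+\mathbb E\theta .\end{aligned} \tag{2.5}$$
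*For each $T$, both $\sup_{t\le T}|y(t)|$ and $\|\theta\|_{L^2(0,T)}$ belong to $L^{3/2}(\Omega)$. Moreover,*
$$\mathbb E\int_0^\infty|u|_R^2dt=\mathbb E\int_0^\infty(|\hat u|_R^2+\mathcal E)dt,\qquad 2|k'\theta(t)|\le\mathcal E(t)+|k|_{G(t)}^2\quad(k\in\mathbb R^n). \tag{2.6}$$
*Conversely, let $\hat u$ and $k$ be adapted, with $\mathbb E\int_0^T(|\hat u|^2+|k|_G^2)dt<\infty$ for all $T$. Then $\zeta(s,t)=-R^{-1}B'\Phi(t,s)'k(t)$ defines an input in $\mathcal U_\varepsilon$ with $\theta=-Gk$ and $\mathcal E=|k|_G^2$.*

*Proof.* See Appendix A. ∎

### 2.3. The Preview Gramian

Set
$$W_\tau=\int_0^\tau e^{s\mathcal L}(S)\,ds,\qquad W=W_\varepsilon,\qquad W(t)=W_{\min(t,\varepsilon)}.$$
The matrix $G(t)$ is independent of $\mathcal F_{t^-}$ and has mean $W(t)$. The next lemma gives estimates that are uniform over arbitrarily ill-conditioned seminorms.

**Lemma 2.1.** *Let $N,Y\ge0$ satisfy $A_1'N+NA_1+C_1'NC_1+Y\le\beta N$, where $\beta>0$ is at least the spectral radius of $A_1$. Then, with $c_n$ depending only on $n$,*
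$$|A_1x|_N\le c_n\beta|x|_N,\qquad |C_1x|_N^2\le c_n\beta|x|_N^2,\qquad Y\le c_n\beta N .$$
*In particular, $\ker N$ is invariant under $A_1$ and $C_1$.*

**Lemma 2.2.** *For $0<\tau\le1$ we have $\operatorname{im}W_\tau=\mathcal R$ and $\|W_\tau^\dagger\|\le c\tau^{1-2n}$. The following operators on $\mathcal R$ are bounded uniformly in $\tau$:*
$$A_\tau=\tau W_\tau^{-1/2}AW_\tau^{1/2},\quad C_\tau=\tau^{1/2}W_\tau^{-1/2}CW_\tau^{1/2},\quad S_\tau=\tau W_\tau^{-1/2}SW_\tau^{-1/2}.$$
*Furthermore,*
$$\mathbb E\|W_\tau^{-1/2}\Phi(t,s)S^{1/2}\|^4\le c\tau^{-2}\qquad(0\le t-s\le\tau). \tag{2.7}$$
*For $\varepsilon\le1$ we have $G(t)\le\Lambda(t)W(t)$, where $\Lambda(t)$ is a scalar random variable independent of $\mathcal F_{t^-}$ with $\mathbb E\Lambda(t)^2\le c$.*

*Proof.* See Appendix B for both lemmas. ∎

## 3. Infinite Horizon Problem

### 3.1. Problem Statement

The cost functional is
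$$J=\int_0^\infty\big(\mathbb E|x|_Q^2+\mu'\bar Q\mu+\mathbb E|u|_R^2+\nu'\bar R\nu\big)dt .$$
Its infimum over admissible inputs is denoted by $V_\varepsilon(\xi)$.

**Definition 3.1.** System (2.1) is *stabilizable with preview $\varepsilon$* if, for every $\xi$, some admissible input gives $\mathbb E\int_0^\infty(|x|^2+|u|^2)dt<\infty$.

The following assumption is in force throughout.

**Assumption 3.1.** $Q,\hat Q,R,\hat R>0$.

**Problem 3.1.** Characterize stabilizability with preview. Find the behavior of $V_\varepsilon$ as $\varepsilon\to0$, and a controller that attains it.

### 3.2. Solution to Problem 3.1

Let $\Pi$ be the orthogonal projector onto $\mathcal R$. The two Hautus conditions are as follows.

**(H1)** There are no $\lambda\ge0$ and nonzero $X\ge0$ with $\mathcal L^*(X)=\lambda X$, $XB=0$ and $XD=0$.

**(H2)** $\operatorname{rank}[\lambda I-\hat A,\ \hat B,\ D,\ C\Pi]=n$ whenever $\operatorname{Re}\lambda\ge0$.

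For $D=0$ and $0<\varepsilon\le1$, introduce the coupled Riccati equations
$$0=A'P+PA+C'PC+Q-PSP-\Gamma W(I+PW)^{-1}\Gamma,\qquad\Gamma=PC+C'P, \tag{3.1}$$
$$-\dot{\hat P}=\hat A'\hat P+\hat P\hat A+\hat Q+\hat C'P\hat C-M'\Upsilon^{-1}M, \tag{3.2}$$
where
$$\mathbf B=[\hat B,\ CW(t)^{1/2}],\qquad \mathbf D=[\bar D,\ W(t)^{1/2}],$$
$$M=\mathbf B'\hat P+\mathbf D'P\hat C,\qquad\Upsilon=\operatorname{diag}(\hat R,I)+\mathbf D'P\mathbf D.$$
We require $\hat P$ to be constant on $[\varepsilon,\infty)$. Thus (3.2) is algebraic there and is integrated backward on $[0,\varepsilon]$.

**Theorem 3.1.** *Let $D=0$ and $0<\varepsilon\le1$.*

*(1) Equations (3.1)–(3.2) have a positive definite solution $(P_\varepsilon,\hat P_\varepsilon)$ if and only if (H1) and (H2) hold. This solution is unique.*

*(2) In that case $\rho_\varepsilon=\varepsilon(1+\operatorname{tr}P_\varepsilon S)$ is $O(\varepsilon^\alpha)$ as $\varepsilon\to0$, for some $\alpha>0$.*

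*Proof.* See Appendix C. ∎

Equation (3.2) is the Riccati equation of the deterministic problem
$$\begin{gathered}\text{minimize}\ \int_0^\infty\big(|\mu|_{\hat Q}^2+|\nu|_{\hat R}^2+|\eta|^2+|\sigma|_P^2\big)dt,\\ \dot\mu=\hat A\mu+\hat B\nu+CW(t)^{1/2}\eta,\quad\mu(0)=\mathbb E\xi,\quad\sigma=\hat C\mu+\bar D\nu+W(t)^{1/2}\eta .\end{gathered} \tag{3.3}$$
Mark its optimal solution with stars, and define
$$K=(I+PW)^{-1}\Gamma,\qquad\bar k=C'\hat P\mu^*+P\sigma^*,\qquad U_\varepsilon(\xi)=\mathbb E|\xi-\mathbb E\xi|_{P_\varepsilon}^2+|\mathbb E\xi|_{\hat P_\varepsilon(0)}^2 .$$

**Theorem 3.2.** *Let $D=0$, and let (H1) and (H2) hold. There is $\varepsilon_0>0$ such that, for all $0<\varepsilon\le\varepsilon_0$ and all $\xi$,*
$$(1-c\sqrt{\rho_\varepsilon})\,U_\varepsilon(\xi)\le V_\varepsilon(\xi)\le(1+c\sqrt{\rho_\varepsilon})\,U_\varepsilon(\xi).$$
*The upper bound is met by the controller*
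$$u(t)=\nu^*(t)-R^{-1}B'Py(t)-R^{-1}B'\int_t^{t+\varepsilon}\Phi(r,t)'\big[Ky(r^-)+\bar k(r)\big]dw(r), \tag{3.4}$$
*where $y=\hat x-\mu$.*

*Proof.* See Appendix D. ∎

The last term of (3.4) correlates past states with the previewed noise. We now state the stabilization result, in which $D$ is arbitrary.

**Theorem 3.3.** *With admissible inputs as in Definition 2.1, the following are equivalent.*

*(a) System (2.1) is stabilizable with some preview $\varepsilon>0$.*

*(b) It is stabilizable with every preview $\varepsilon>0$.*

*(c) Conditions (H1) and (H2) hold.*

*Proof.* See Appendix E. ∎

**Remark 3.1.** Under any delay $h\ge0$ the mean obeys $\dot\mu=\hat A\mu+\hat B\nu$, so $(\hat A,\hat B)$ must be stabilizable. The columns $D$ and $C\Pi$ in (H2) are created by the preview.

**Theorem 3.4.** *Let $D=0$, and let (H1) and (H2) hold. As $\varepsilon\to0$, the following assertions hold.*

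*(1) If $\mathbb E\xi=0$ and $\xi\ne0$, then $V_\varepsilon(\xi)\sim a\varepsilon^{-\gamma}$ for some $a>0$ and rational $\gamma\ge0$. If the mean-field coefficients and weights all vanish, the same holds for deterministic $\xi\neq0$, and $V_\varepsilon(\xi)\sim\xi'P_\varepsilon\xi$.*

*(2) $V_\varepsilon(\xi)\le c\,\varepsilon^{1-2n}\mathbb E|\xi|^2$. For every $n$, some system and initial state attain this order.*

*(3) If the system is not stabilizable by adapted inputs, then $V_\varepsilon(\xi)\ge\varepsilon^{-\gamma}$ for some $\xi$, some $\gamma>0$ and all small $\varepsilon$.*

*(4) Suppose that (3.1) with $W=0$ has a solution $P_0>0$, and that $\mathbb E\xi=0$. Then $V_\varepsilon(\xi)=\mathbb E[\xi'(P_0-\varepsilon X)\xi]+O(\varepsilon^{3/2})$, where*
$$(A-SP_0)'X+X(A-SP_0)+C'XC+(P_0C+C'P_0)S(P_0C+C'P_0)=0. \tag{3.5}$$

*Proof.* See Appendix F. ∎

**Remark 3.2.** For $D=0$, the first algebraic Riccati equation of [1] can be written in the variable $Z=P-\int_0^h\Pi(\theta)d\theta$ (their notation) as
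$$\mathcal L^*(Z)+Q-ZSZ+C'\Big(\int_0^he^{A's}ZSZe^{As}ds\Big)C=0.$$
Its slope at $h=0$ solves (3.5) with the last term replaced by $C'P_0SP_0C$. For $n=1$, the slope on the preview side is therefore four times the slope on the delay side.

**Remark 3.3.** The exponent $2n-1$ in (2) is also that of the energy of fast single-input deterministic controls [19]. Here the horizon is infinite, and only the information window is short.

## 4. Numerical Example

Take $Q=I$, $R=1$ and $\bar Q=0$, $\bar R=0$. First consider
$$dx=\big(-\tfrac12x+\tfrac32\mathbb Ex+u-\mathbb Eu\big)dt+x\,dw .$$
Every adapted or delayed input gives $\mathbb Ex(t)=e^t\mathbb E\xi$. Nevertheless (H1) and (H2) hold. Here $W=\varepsilon$, and the algebraic equations are
$$1-P^2=\frac{4\varepsilon P^2}{1+\varepsilon P},\qquad 2\hat P+1+P=\frac{\varepsilon(\hat P+P)^2}{1+\varepsilon P}.$$
For $\varepsilon=0.01$ they give $P\approx0.981$ and $\hat P(\varepsilon)\approx201.0$. From (3.3) we have $\hat P(\varepsilon)\le\hat P(0)\le e^{2\varepsilon}(\hat P(\varepsilon)+2\varepsilon)$. Hence $V_\varepsilon(1)\sim2/\varepsilon$.

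Next consider $dx_1=u\,dt$, $dx_2=x_1dw$. Under adapted inputs $x_2$ is a martingale. Now $W=\operatorname{diag}(\varepsilon,\varepsilon^2/2)$ and $P=\operatorname{diag}(p_1,p_2)$, where
$$p_1^2=1+\frac{p_2}{1+\varepsilon^2p_2/2},\qquad\varepsilon p_2^2=1+\varepsilon p_1 .$$
For $\varepsilon=10^{-4}$ we get $p_1\approx10.05$ and $p_2\approx100.05$. Theorem 3.4 gives $V_\varepsilon(e_1)\sim\varepsilon^{-1/4}$ and $V_\varepsilon(e_2)\sim\varepsilon^{-1/2}$, so fractional exponents do occur.

## 5. Conclusion

With a negative input delay of any length, stabilizability of a linear mean-field system is decided by two Hautus conditions. For $D=0$ and positive definite weights, equations (3.1)–(3.2) give the optimal cost asymptotically, and (3.4) is an asymptotically optimal controller. We have not determined the exact optimizer for fixed $\varepsilon$, the cost asymptotics for $D\ne0$, or whether the cost of a general initial state with nonzero mean follows a pure power law.

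## 6. Appendix

We use three known facts.

**(F1)** In a constant-coefficient LQ problem with positive definite running cost, deterministic or of Itô type, the algebraic Riccati equation has a positive definite solution if and only if some constant feedback is mean-square stabilizing. That solution is unique, it is the value matrix, and its feedback is stabilizing [20].

**(F2)** If $dy=Ay\,dt+Cy\,dw$ is not mean-square stable, then $\mathcal L^*(X)=\lambda X$ for some $\lambda\ge0$ and nonzero $X\ge0$. This is the Perron–Frobenius theorem for resolvent positive operators [15].

**(F3)** Let $f(\varepsilon)$, $0<\varepsilon\le1$, be a semialgebraic function of finitely many functions analytic on $[0,1]$. Then $f$ is globally subanalytic. Hence either it vanishes near $0$, or $f\sim a\varepsilon^q$ with $a\ne0$ and $q$ rational [21].

### 6.1. Appendix A: Proof of Theorem 2.1

Since $\Phi(t,s)$ is $\mathcal F_t$-measurable, (2.2) gives $\hat x=x^0+\Phi Z$, where
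$$Z(t)=\int_0^t\Phi(s)^{-1}B\Big[\hat u(s)+\int_s^{\min(t,s+\varepsilon)}\zeta(s,r)dw(r)\Big]ds .$$
The integrand $\Phi(s)^{-1}B\zeta(s,r)$ is adapted in $r$ and almost surely square integrable on bounded sets. The stochastic Fubini theorem therefore yields
$$dZ=\Phi^{-1}B\hat u\,dt+\Phi^{-1}\theta\,dw.$$
By the product rule,
$$d\hat x=[A\hat x+\bar A\mu+B\hat u+\bar B\nu+C\theta]dt+[C\hat x+\bar C\mu+\bar D\nu+\theta]dw .$$
The supremum of $\|\Phi(t,s)\|$ over $s\le t\le T$ has all moments. Hölder's inequality gives $\|\theta\|_{L^2(0,T)}\in L^{3/2}$, and the standard estimate for linear SDEs gives $\sup_{t\le T}|\hat x|\in L^{3/2}$. We may thus take expectations, and (2.5) follows.

The identity in (2.6) is the Itô isometry followed by Fubini's theorem. The inequality follows by integrating
$$2|k'\Phi(t,s)B\zeta|\le|\zeta|_R^2+|\Phi(t,s)'k|_S^2$$
over $s$. The converse is a direct substitution. ∎

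### 6.2. Appendix B: Proof of Lemmas 2.1 and 2.2

*Lemma 2.1.* Put $Z=\beta N-A_1'N-NA_1-C_1'NC_1-Y\ge0$. If $Nx=0$, then
$$0\le x'Zx=-|C_1x|_N^2-|x|_Y^2.$$
Hence $NC_1x=Yx=Zx=0$, and so $NA_1x=0$. We may pass to the quotient by $\ker N$ and choose coordinates in which $N=I$. Then
$$Z+Y+C_1'C_1=\beta I-A_1-A_1'$$
is a sum of positive semidefinite matrices with trace at most $3n\beta$. Thus $\|Y\|$, $\|C_1\|^2$ and $\|A_1+A_1'\|$ are at most $3n\beta$. Finally, in the Frobenius norm,
$$\|A_1\|_F^2=\tfrac12\|A_1+A_1'\|_F^2-\operatorname{tr}A_1^2,\qquad|\operatorname{tr}A_1^2|\le n\beta^2 .$$

*Lemma 2.2.* By the Cayley–Hamilton theorem, the function $f(s)=x'e^{s\tau\mathcal L}(S)x\ge0$ solves a monic linear ODE of fixed order. Its coefficients lie in a compact set. Over such coefficients and unit initial data, $\int_0^1|f|$ is continuous and positive. Hence $f(1)\le c\int_0^1f$, that is,
$$\mathcal L(W_\tau)+S=e^{\tau\mathcal L}(S)\le(c/\tau)W_\tau .$$

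Apply Lemma 2.1 to $(A',C')$ with $N=W_\tau$ and $Y=S$. It shows that $\operatorname{im}W_\tau$ contains $\operatorname{im}B$ and is invariant under $A$ and $C$. Since $\operatorname{im}W_\tau\subset\mathcal R$, the two spaces are equal. The same lemma bounds $A_\tau$, $C_\tau$ and $S_\tau$.

The space $\mathcal R$ is spanned by the columns of the matrices $LB$, where $L$ is a word of length at most $n-1$ in $A$ and $C$. Each such column has squared $W_\tau^\dagger$-norm at most $c\tau^{-1-2(n-1)}$. This bounds $W_\tau^\dagger$.

By Brownian scaling, $W_\tau^{-1/2}\Phi(s+\tau r,s)W_\tau^{1/2}$, $0\le r\le1$, is a fundamental solution for the bounded pair $(A_\tau,C_\tau)$. Its moments are therefore bounded, which gives (2.7). For the last assertion take $\Lambda(t)=\operatorname{tr}[W(t)^\dagger G(t)]$ and use (2.7) with $\tau=\min(t,\varepsilon)$. ∎

### 6.3. Appendix C: Proof of Theorem 3.1

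*Step 1: solvability.* Equation (3.1) is the Riccati equation of
$$dy=[Ay+Bv+C\theta]dt+[Cy+\theta]dw,\qquad\theta=W^{1/2}\eta, \tag{6.1}$$
with running cost $|y|_Q^2+|v|_R^2+|\eta|^2$. By Lemma 2.2, $\theta$ ranges over $\mathcal R$.

On $\mathcal R$ we may use $z=Cy+\theta$ as an input. Then
$$dy=[A_1y+Bv+Cz]dt+z\,dw,\qquad A_1=A-C^2.$$
This system satisfies Peng's rank condition and is known to be stabilizable [13, Proposition 4.1]. For completeness, let $\mathcal L_1$ be the operator $\mathcal L$ of the pair $(-A_1,C)$ on $\mathcal R$. For large $\beta$ put
$$Y=\int_0^\infty e^{-\beta s}e^{s\mathcal L_1}(BB')ds.$$
Then $Y>0$ by Lemma 2.2, and $\beta Y+A_1Y+YA_1'-CYC'=BB'$. The feedback $v=-B'Y^{-1}y$, $z=-YC'Y^{-1}y$ gives
$$\tfrac d{dt}\mathbb E|y|_{Y^{-1}}^2\le-\beta\,\mathbb E|y|_{Y^{-1}}^2.$$

Extend this feedback for $(v,\theta)$ by zero on $\mathcal R^\perp$. If the closed loop on $\mathbb R^n$ is not stable, (F2) gives $\lambda\ge0$ and a nonzero $X\ge0$ with $\mathbb E|y(t)|_X^2=e^{\lambda t}|y(0)|_X^2$. This $X$ must vanish on $\mathcal R$. The feedback terms take values in $\mathcal R$, so $X$ violates (H1).

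Conversely, if $X$ violates (H1), then $X\mathcal R=0$ by Lemma 2.1. Hence $\mathbb E|y|_X^2$ is nondecreasing under every input in (6.1).

By (F1), equation (3.1) is therefore solvable exactly under (H1). Given $P$, the algebraic part of (3.2) is solvable exactly when $(\hat A,[\hat B,CW^{1/2}])$ is stabilizable, which is (H2). The solution extends uniquely to $[0,\varepsilon]$ and stays positive definite, because the running cost in (3.3) is positive definite. This proves (1).

*Step 2: $\delta=\|W^{1/2}PW^{1/2}\|$ tends to zero.* Trajectories of (6.1) that start in $\mathcal R$ stay there. So the restriction of the form $P$ to $\mathcal R$ is the value matrix of the restricted problem, and in this step we may assume $\mathcal R=\mathbb R^n$.

The matrix $\tilde P=W^{1/2}PW^{1/2}$ solves (3.1) with $(A,C,S,Q,W)$ replaced by
$$(A_\varepsilon,\ C_\varepsilon,\ S_\varepsilon,\ \varepsilon W^{1/2}QW^{1/2},\ I).$$
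By Lemma 2.2, every sequence $\varepsilon\to0$ has a subsequence along which these data converge to some $(A_\circ,C_\circ,S_\circ,0,I)$. The limit has two properties.

- The Gramian of $(A_\varepsilon,C_\varepsilon,S_\varepsilon)$ at time $1$ is $I$, so the same holds in the limit. Hence no proper subspace containing $\operatorname{im}S_\circ$ is invariant under $A_\circ$ and $C_\circ$.
- By similarity, each nonempty word in $A_\varepsilon,C_\varepsilon$ has trace $O(\varepsilon^{1/2})$. So the algebra spanned by the nonempty words in $A_\circ,C_\circ$ consists of nilpotent matrices. By Engel's theorem, $A_\circ$ and $C_\circ$ are strictly upper triangular in a common basis.

By the first property and Step 1, the limit system is stabilizable. A fixed stabilizing feedback has bounded cost for all nearby data, so $\tilde P$ is bounded along the subsequence. Any limit point $P_\circ\ge0$ satisfies
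$$A_\circ'P_\circ+P_\circ A_\circ+C_\circ'P_\circ C_\circ=P_\circ S_\circ P_\circ+\Gamma_\circ(I+P_\circ)^{-1}\Gamma_\circ,\qquad\Gamma_\circ=P_\circ C_\circ+C_\circ'P_\circ .$$

Suppose $P_\circ\ne0$. Let $x$ be the first vector of the triangular basis with $p=P_\circ x\ne0$. Then $P_\circ A_\circ x=P_\circ C_\circ x=0$. Evaluating the equation as a quadratic form at $x$ gives $S_\circ p=0$ and $\Gamma_\circ x=C_\circ'p=0$. Applying the equation to $x$ then gives $A_\circ'p=0$. The subspace $p^\perp$ now contradicts the first property. Hence $\delta\to0$.

*Step 3: closed-loop bounds.* Put $\kappa=1+\operatorname{tr}PS$, so that $\rho_\varepsilon=\varepsilon\kappa$. Since $\varepsilon S\le cW$, we have $\rho_\varepsilon\le\varepsilon+c\delta\to0$. The matrix $P$ is a semialgebraic function of $W_\varepsilon$, which is analytic in $\varepsilon$. Thus (F3) proves (2).

We record some further bounds for Appendix D. The closed loop of (6.1) has matrices
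$$A_c=A-SP-CWK,\qquad C_c=C-WK.$$
In coordinates where $P=I$ we have $\|W\|=\delta$, and (3.1) gives
$$A+A'+C'C\le(\kappa+4\delta\|C\|^2)I.$$
Lemma 2.1 yields $\|A\|+\|C\|^2\le c(\kappa+\delta\|C\|^2)$, and the last term is absorbed for small $\varepsilon$. In these coordinates we also have $\|WK\|\le2\|C\|$ and $\|W\|\le\varepsilon e^{c\varepsilon\kappa}\|S\|$. Writing $\|\cdot\|_P$ for the operator norm induced by $|\cdot|_P$, we obtain
$$\|A_c\|_P+\|C\|_P^2\le c\kappa,\qquad\delta\le c\rho_\varepsilon . \tag{6.2}$$
∎

### 6.4. Appendix D: Proof of Theorem 3.2

Write $\rho=\rho_\varepsilon=\varepsilon\kappa$ and $U=U_\varepsilon(\xi)$, and let $\varepsilon$ be small. The proof has four steps:

- construction of a seminorm that controls the increments of $Ky$;
- the lower bound, by duality;
- the upper bound for the reduced system;
- the estimate of $x-\hat x$.

*Step 1: the seminorm.* Let $\mathcal L_c^*$ be the operator $\mathcal L^*$ of the stable pair $(A_c,C_c)$. From (3.1) and the definition of $K$,
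$$K=C'P+PC_c,\qquad A'P+PA_c+C'PC_c=-Q,\qquad\mathcal L_c^*(P)=-Q-PSP-K'WK. \tag{6.3}$$
Define $N=\kappa(\kappa-\mathcal L_c^*)^{-1}(K'WK)\ge0$. Then
$$\mathcal L_c^*(N)+\kappa K'WK=\kappa N. \tag{6.4}$$
The resolvent is positive and $K'WK\le(\kappa-\mathcal L_c^*)(P)$, so $N\le\kappa P$. By (6.2), the spectral radius of $A_c$ is at most $c\kappa$. Lemma 2.1 therefore applies to (6.4), and
$$K'WK\le cN,\qquad N\le\kappa P,\qquad|A_cx|_N\le c\kappa|x|_N,\qquad|C_cx|_N^2\le c\kappa|x|_N^2. \tag{6.5}$$

For $z=(y,\tilde u,\mu,\nu)$ put
$$\|z\|^2=\mathbb E\int_0^\infty\big(|y|_Q^2+|\tilde u|_R^2+|\mu|_{\hat Q}^2+|\nu|_{\hat R}^2\big)dt,$$
and let $\langle\cdot,\cdot\rangle$ be the associated inner product. By orthogonality and (2.6),
$$J=\|z\|^2+\mathbb E\int_0^\infty\mathcal E\,dt+\mathbb E\int_0^\infty|x-\hat x|_Q^2dt. \tag{6.6}$$

*Step 2: the lower bound.* With $p=\hat P\mu^*$, the optimality conditions of (3.3) are
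$$-\dot p=\hat A'p+\hat Q\mu^*+\hat C'P\sigma^*,\qquad\hat R\nu^*+\hat B'p+\bar D'P\sigma^*=0,\qquad\eta^*=-W(t)^{1/2}\bar k. \tag{6.7}$$
Let $y^*$ solve
$$dy^*=A_cy^*dt+(C_cy^*+\sigma^*)dw,\qquad y^*(0)=\xi-\mathbb E\xi .$$
This process is centered, has all moments on bounded intervals, and decays exponentially in mean square. Set
$$z^*=(y^*,-R^{-1}B'Py^*,\mu^*,\nu^*),\qquad k^*=Ky^*+\bar k,$$
$$\Theta=\int_0^\infty\big(\mathbb E|Ky^*|_W^2+|\bar k|_{W(t)}^2\big)dt.$$
We first show that
$$\mathbb E\int_0^\infty|k^*|_{G(t)}^2dt\le(1+c\sqrt\rho)\,\Theta. \tag{6.8}$$

Itô's formula and (6.4) give
$$\mathbb E|y^*(0)|_N^2+\int_0^\infty\big(\kappa\,\mathbb E|y^*|_N^2+|\sigma^*|_N^2\big)dt\le\kappa\Theta. \tag{6.9}$$
Split $k^*=k^\flat+\Delta$, where $k^\flat(t)=Ky^*(t^-)+\bar k(t)$. Since $G(t)$ is independent of $\mathcal F_{t^-}$, (6.5) and (6.9) give
$$\mathbb E\int_0^\infty|k^\flat|_G^2dt=\mathbb E\int_0^\infty|k^\flat|_{W(t)}^2dt\le\Theta+\varepsilon\,\mathbb E|Ky^*(0)|_W^2\le(1+c\rho)\Theta.$$

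Let $d(t)$ be the conditional $L^4$-norm, given $\mathcal F_{t^-}$, of $\sup_{t^-\le s\le t}|y^*(s)-y^*(t^-)|_N$. The Burkholder–Davis–Gundy inequality and (6.5) yield
$$d(t)\le c\sqrt\rho\,\big(|y^*(t^-)|_N+d(t)\big)+c\Big(\int_{t^-}^t|\sigma^*|_N^2ds\Big)^{1/2}.$$
We absorb $d(t)$ on the left. Then Lemma 2.2 and the conditional Cauchy–Schwarz inequality give
$$\mathbb E|\Delta(t)|_G^2\le c\,\mathbb E\,d(t)^2\le c\rho\,\mathbb E|y^*(t^-)|_N^2+c\int_{t^-}^t|\sigma^*|_N^2ds.$$
By (6.9), the integral of this over $t$ is at most $c\rho\Theta$. The triangle inequality proves (6.8).

Now take any input of finite cost. Apply Itô's formula, using (2.5), (6.3) and (6.7). The $L^{3/2}$ bounds of Theorem 2.1 ensure that the stochastic integrals are martingales. We obtain
$$\begin{aligned}\tfrac d{dt}\mathbb E[y^{*\prime}Py]&=\mathbb E[-y^{*\prime}Qy+y^{*\prime}PB\tilde u+(Ky^*)'\theta]+\sigma^{*\prime}P\sigma,\\ \tfrac d{dt}(p'\mu)&=-\mu^{*\prime}\hat Q\mu-\nu^{*\prime}\hat R\nu+\bar k'\mathbb E\theta-\sigma^{*\prime}P\sigma.\end{aligned}$$
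The function $\mathbb E[y^{*\prime}Py]+p'\mu$ is integrable on $(0,\infty)$, so it tends to zero along a sequence of times. Also $k^{*\prime}\theta$ is integrable, by (2.6) and (6.8). Adding the two identities and integrating gives
$$U=\langle z^*,z\rangle-\mathbb E\int_0^\infty k^{*\prime}\theta\,dt. \tag{6.10}$$

The same computation applies to $z^*$ itself, which solves (2.5) with $\theta=-WKy^*-W(t)\bar k$. It gives $U=\|z^*\|^2+\Theta$. Hence, by (6.10), (2.6), (6.6) and (6.8),
$$2U\le J+\|z^*\|^2+(1+c\sqrt\rho)\Theta.$$
Therefore
$$J\ge U-c\sqrt\rho\,\Theta\ge(1-c\sqrt\rho)\,U. \tag{6.11}$$

*Step 3: the upper bound for the reduced system.* Let $y$ solve the second equation of (2.5), starting from $\xi-\mathbb E\xi$, with
$$\tilde u=-R^{-1}B'Py,\qquad\sigma=\sigma^*,\qquad\tilde\theta=-G(t)k(t)+W(t)\bar k(t),\qquad k(t)=Ky(t^-)+\bar k(t).$$
The method of steps gives a unique solution, with all moments on bounded intervals. By independence, $\mathbb Ey$ solves a homogeneous linear delay equation with zero data, so $\mathbb Ey=0$. Thus $\theta=-Gk$ has mean $W(t)^{1/2}\eta^*$, and $(y,\mu^*)$ solves (2.5) with $\nu=\nu^*$. By Theorem 2.1, this is the trajectory produced by (3.4), and $\mathbb E\mathcal E=\mathbb E|k|_{W(t)}^2$.

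Put $e=\tilde\theta+WKy$, which is centered and lies in $\mathcal R$. Then
$$dy=(A_cy+Ce)dt+(C_cy+e+\sigma^*)dw. \tag{6.12}$$
Fix $T\ge\varepsilon$. Redefine $\Delta(t)=K[y(t)-y(t^-)]$, and set
$$I_T=\int_0^T\big(\mathbb E|Ky(t)|_W^2+\mathbb E|Ky(t^-)|_W^2+|\bar k|_{W(t)}^2\big)dt,\qquad H=I_T+\mathbb E|y(T)|_P^2.$$
Lemma 2.2 gives $|Gk|_{W^\dagger}^2\le\Lambda^2|k|_{W(t)}^2$. Also $|e|_P^2\le\delta|e|_{W^\dagger}^2$. With (6.2) and (6.5), these imply
$$\begin{gathered}\mathbb E\int_0^T\big(|\tilde\theta|_{W^\dagger}^2+|e|_{W^\dagger}^2\big)dt\le cI_T,\\ \mathbb E\int_0^T\big(|e|_P^2+\kappa^{-1}|e|_N^2+\kappa^{-2}|Ce|_N^2\big)dt\le c\rho I_T.\end{gathered} \tag{6.13}$$

By (6.4) and (6.12),
$$\tfrac d{dt}\mathbb E|y|_N^2=\mathbb E\big[\kappa|y|_N^2-\kappa|Ky|_W^2+2y'NCe+2(C_cy)'Ne+|e|_N^2\big]+|\sigma^*|_N^2.$$
The two cross terms together are at most $\frac\kappa2|y|_N^2+c\kappa^{-1}|Ce|_N^2+c|e|_N^2$ in absolute value. Integrating and using $N\le\kappa P$, we get
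$$\mathbb E|y(0)|_N^2+\int_0^T\big(\kappa\,\mathbb E|y|_N^2+|\sigma^*|_N^2\big)dt\le c\kappa H. \tag{6.14}$$
From (6.12) we also have
$$\mathbb E|\Delta(t)|_W^2\le c\int_{t^-}^t\mathbb E\big[\varepsilon|A_cy+Ce|_N^2+|C_cy+e+\sigma^*|_N^2\big]ds.$$
Combining this with (6.5), (6.13) and (6.14) gives
$$\varepsilon\,\mathbb E|Ky(0)|_W^2+\mathbb E\int_0^T|\Delta|_W^2dt\le c\rho H. \tag{6.15}$$

Next, (6.3) and (6.12) yield
$$\tfrac d{dt}\mathbb E|y|_P^2=\mathbb E\big[-|y|_Q^2-|\tilde u|_R^2+|Ky|_W^2+2\tilde\theta'Ky+|e|_P^2\big]+|\sigma^*|_P^2 .$$
By independence, $\mathbb E[\tilde\theta'Ky(t^-)]=-\mathbb E|Ky(t^-)|_{W(t)}^2$. Let $J_T$ be the sum of the first two terms of (6.6), integrated over $[0,T]$ only. Since the value of (3.3) is $|\mathbb E\xi|_{\hat P(0)}^2$, we obtain
$$J_T+\mathbb E|y(T)|_P^2\le U+\mathbb E\int_0^T\big[|Ky(t)|_W^2-|Ky(t^-)|_{W(t)}^2+2\tilde\theta'\Delta+|e|_P^2\big]dt.$$
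Replacing $W(t)$ by $W$ changes the integral by at most $\varepsilon\mathbb E|Ky(0)|_W^2$. Furthermore,
$$|Ky(t)|_W^2-|Ky(t^-)|_W^2\le|\Delta|_W\big(|Ky(t)|_W+|Ky(t^-)|_W\big),\qquad|\tilde\theta'\Delta|\le|\tilde\theta|_{W^\dagger}|\Delta|_W .$$
Hence (6.13) and (6.15) give
$$J_T+\mathbb E|y(T)|_P^2\le U+c\sqrt\rho\,H. \tag{6.16}$$

Inequality (6.15) also gives $I_T\le3J_T+c\rho H$, so $H\le c(J_T+\mathbb E|y(T)|_P^2)$. We absorb the last term of (6.16) and let $T\to\infty$. The result is $J_\infty\le(1+c\sqrt\rho)U$.

*Step 4: the anticipating part of the state.* Under (3.4),
$$x(t)-\hat x(t)=-\int_{t^-}^t\int_t^{s+\varepsilon}\Phi(t,s)S\Phi(r,s)'k(r)\,dw(r)\,ds.$$
Here $r^-\le s$, so $k(r)$ is independent of $\Phi(\cdot,s)$. By (2.7) with $\tau=\min(r,\varepsilon)$, the integrand has second moment at most $(c/\tau)\,\mathbb E|k(r)|_{W(r)}^2$. For fixed $r$, the pairs $(s,t)$ that occur fill an area at most $\tau^2$. The Cauchy–Schwarz inequality in $s$ and the Itô isometry now give
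$$\mathbb E\int_0^\infty|x-\hat x|^2dt\le c\varepsilon^2\,\mathbb E\int_0^\infty|k|_{W(r)}^2dr\le c\varepsilon^2J_\infty.$$
By (6.6), $J\le(1+c\varepsilon^2)J_\infty$. Since $\varepsilon\le\rho$, the proof is complete. ∎

### 6.5. Appendix E: Proof of Theorem 3.3

First let $D=0$.

"Necessity": Suppose that $X$ violates (H1). Then $X\mathcal R=0$ by Lemma 2.1. Modulo $\mathcal R$, the equation for $y$ in (2.5) has only the deterministic forcing $\sigma$. Hence
$$\tfrac d{dt}\mathbb E|y|_X^2=\lambda\,\mathbb E|y|_X^2+|\sigma|_X^2\ge0 .$$
Take $\xi=\varsigma a$ with $Xa\ne0$. Every input then gives $\mathbb E|x(t)|_X^2\ge\mathbb E|y(t)|_X^2\ge|a|_X^2$, so (a) fails.

Suppose that (H2) fails. Then some nonzero complex row vector $\phi$ satisfies $\phi\hat A=\lambda\phi$, $\phi\hat B=0$ and $\phi C\Pi=0$, with $\operatorname{Re}\lambda\ge0$. Since $\mathbb E\theta\in\mathcal R$, (2.5) gives $\phi\mu(t)=e^{\lambda t}\phi\,\mathbb E\xi$. Again (a) fails.

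"Sufficiency": Under (c), Theorem 3.2 gives an input of finite cost for every small $\varepsilon$. The classes $\mathcal U_\varepsilon$ increase with $\varepsilon$, so (b) follows. Clearly (b) implies (a).

Now let $D\ne0$, and consider the augmented system (2.3). Its invariant subspace is $\mathcal R\oplus\mathbb R^m$, which its noise matrix maps onto $(C\mathcal R+\operatorname{im}D)\oplus0$.

An obstruction to its condition (H1) annihilates the input matrix, so it has the form $\operatorname{diag}(X,0)$. The blocks of the eigenvalue equation read
$$\mathcal L^*(X)=\lambda X,\qquad XB+C'XD=0,\qquad D'XD=0.$$
These say exactly that $X$ violates (H1) for (2.1).

An obstruction to its condition (H2) has the form $(\phi,0)$, with $\phi\hat A=\lambda\phi$ and $\phi[\hat B,D,C\Pi]=0$. These say exactly that $\phi$ violates (H2) for (2.1).

So the two systems have the same conditions, and sufficiency follows by starting from $(\xi,0)$. Both obstructions involve only the $x$-component, so the necessity argument also applies to initial states $(\xi,0)$. ∎

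### 6.6. Appendix F: Proof of Theorem 3.4

(1) If $\mathbb E\xi=0$, then $U_\varepsilon(\xi)=\operatorname{tr}(P_\varepsilon\,\mathbb E\xi\xi')>0$. Apply (F3) and Theorem 3.2. We have $\gamma\ge0$ because $V_\varepsilon$ is nonincreasing in $\varepsilon$. Without mean-field terms, multiplying the state and the input by $\varsigma$ shows that $V_\varepsilon(\xi)=V_\varepsilon(\varsigma\xi)$.

(2) The feedback for $(v,\theta)$ in Step 1 of Appendix C does not depend on $\varepsilon$, and it can be realized with $|\eta|^2=|\theta|_{W^\dagger}^2$. So $\|P\|\le c\varepsilon^{1-2n}$ by Lemma 2.2. In (3.3), use zero input on $[0,\varepsilon]$, and afterwards a fixed stabilizing feedback for $(\nu,W^{1/2}\eta)\in\mathbb R^m\times\mathcal R$. This gives the same bound for $\hat P(0)$.

For sharpness, take $Ae_j=e_{j+1}$ for $j<n$, $Ae_n=0$, and
$$B=e_1,\qquad C=e_ne_n',\qquad\hat A=\operatorname{diag}(-1,\dots,-1,1),\qquad\hat B=0,\qquad\bar C=0,\qquad\bar D=0 .$$
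Then $\mathcal R=\mathbb R^n$, and (H1) and (H2) hold. The components of $\Phi(s)e_1$ with index $j<n$ are $s^{j-1}/(j-1)!$, and the last component has second moment $O(s^{2n-2})$. Hence $e_n'We_n\le c\varepsilon^{2n-1}$.

For $\xi=e_n$, problem (3.3) contains the equation $\dot\mu_n=\mu_n+g$, where $g=e_n'W(t)^{1/2}\eta$. Finite cost forces $\int_0^\infty e^{-t}g\,dt=-1$, so $\int_0^\infty g^2dt\ge2$. Since $g^2\le(e_n'We_n)|\eta|^2$, we obtain $U_\varepsilon(e_n)\ge c^{-1}\varepsilon^{1-2n}$.

(3) Since $W(t)\le W$, problem (3.3) shows that $\hat P_\varepsilon(0)\ge\hat P_\varepsilon(\varepsilon)$. Suppose that $P_\varepsilon$ and $\hat P_\varepsilon(\varepsilon)$ stay bounded. Their limit points are positive semidefinite solutions of the algebraic equations with $W=0$. In closed-loop form these are Lyapunov equations with sources at least $Q$ and $\hat Q$. The associated feedbacks therefore stabilize the centered state and the mean without preview, contrary to the hypothesis.

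So some diagonal entry, say the $i$-th, of $P_\varepsilon$ or $\hat P_\varepsilon(\varepsilon)$ is unbounded. By (F3) it grows like a negative power of $\varepsilon$. Apply Theorem 3.2 with $\xi=\varsigma e_i$ or $\xi=e_i$, respectively.

(4) At $(P_0,W=0)$, the derivative of (3.1) with respect to $P$ is a stable Lyapunov operator. Also $W=\varepsilon S+O(\varepsilon^2)$. The implicit function theorem and uniqueness give $P_\varepsilon=P_0-\varepsilon X+O(\varepsilon^2)$.

In particular, $K$ is bounded and $\rho=O(\varepsilon)$. Since $\mathbb E\xi=0$, we have $\bar k=0$. The $L^2$-norms of $y^*$ and $y$ in Appendix D are bounded, and $\|W\|=O(\varepsilon)$. Thus $\Theta$ and $I_\infty$ are $O(\varepsilon)$.

Now (6.11) gives $V_\varepsilon\ge U-O(\varepsilon^{3/2})$. Inequality (6.16) gives $J_\infty\le U+c\sqrt\rho\,I_\infty$, and Step 4 of Appendix D then yields $V_\varepsilon\le U+O(\varepsilon^{3/2})$. ∎
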